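# Without Talagrand's Inequality: A Short Proof of the Finite-Sample Guarantees for Localized Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomly localized conformal prediction (RLCP) calibrates a score with kernel weights placed around a random centre. Conrad, Isaev, Belomestny, Moulines and Samsonov showed that, on an explicit event of probability at least $1-\delta$, the realized RLCP set is close to the conditional oracle in length and in coverage throughout the localization ball. Their proof uses symmetrization, Bousquet's form of Talagrand's inequality and a perturbation analysis of quantiles at a random level. We give a short elementary proof of the same theorems, on the same event and under the same assumptions. Since kernel weights are nonnegative, the sample size can be made Poisson at the cost of a factor two, and the weighted empirical process then becomes a random walk. One linear inequality locates the conformal threshold and gives the length and coverage bounds for both fixed and learned scores.

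**MSC2020 subject classifications:** Primary 62G08; secondary 62G15, 60E15.

## 1 Introduction

A conformal prediction set has the nominal coverage on average over the covariate, but it may be badly calibrated at a particular covariate value. RLCP, due to Hore and Barber [5], retains the marginal guarantee while calibrating only on observations within distance $h$ of a random centre $\tilde x$. Conrad et al. [1] quantified what this achieves. Suppose that the conditional score distribution is $\beta$-Hölder in the covariate. Then, with probability at least $1-\delta$, the conditional-coverage error and the length error relative to the oracle are at most of order

$$
h^\beta+A^{\rm cal}_{n,h}(\delta),\qquad 
A^{\rm cal}_{n,h}(\delta):=\Big\{\frac{\log(4/\delta)}{np_{\min}h^d}\Big\}^{1/2}+\frac{\log(4/\delta)}{np_{\min}h^d},
$$

at all covariates in $B(\tilde x,h)$ at once. For a learned score with a pivotal target, the estimation error takes the place of $h^\beta$.

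This paper reproves these results from two observations.

The first concerns the probability of the calibration event. An unnormalized weighted distribution function can only increase when observations are added. Hence an upward deviation survives when the sample size $n$ is replaced by a Poisson variable $\nu$ with $\nu\ge n$, and a downward deviation survives when $\nu\le n$. If $\nu$ has mean $n$, each case has probability at least $1/2$. With a Poisson sample size the increments are independent, so the Chernoff bound for the last value also bounds the maximum.

The second concerns the threshold. If the weights are left unnormalized, the RLCP threshold is described by one linear inequality, from which its population level can be read off. Each of the four main theorems of [1] follows from that level in a few lines.

The proof thus needs no symmetrization, no Talagrand-type inequality, no estimate for a ratio of random sums, no random effective level and no quantile-perturbation lemma. The deepest result it quotes is Doob's maximal inequality for a finite sequence. It also shows that the sample-size condition in the fixed-score coverage theorem can be dropped.

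## 2 Related Work

The closest work is [1], from which we take the setting and the statements. There, the calibration event is handled by Bernstein's inequality, Rademacher symmetrization, Doob's $L^2$ inequality and Bousquet's inequality. The result is transferred to the self-normalized distribution function, and the test weight is absorbed into a random level. For the length bound, three quantile comparisons then treat the sampling error, the level shift and the bias. Proposition 5 and Lemma 6 below replace this chain. We retain four elementary ideas of [1] and give their proofs: the lower bound on the kernel mass, the Hölder estimate of the bias, the inclusions between sublevel sets of nearby scores, and measuring coverage on the scale of distribution functions.

Uniform bounds for weighted distribution functions also appear in the literature on covariate shift. Isaev et al. [6] work with the unnormalized process, as we do, and note that its supremum controls the total mass. Their concentration step again uses symmetrization and Bousquet's inequality. Pournaderi and Xiang [10] use bracketing entropy, which leaves a constant unspecified. Pournaderi [9, Theorem 3.2] starts from pointwise Bernstein bounds, at the price of an extra logarithm of the sample size.

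Pournaderi [8], following arguments of Vovk and Duchi, avoids uniformity by clearing the denominator and applying a scalar inequality at a fixed population quantile. Lemma 6 clears the denominator in the same way. The fixed-quantile method produces an event that depends on the miscoverage level $\alpha$. The theorems of [1] concern a specified event that serves all levels at once, so that method does not give them as stated. Remark 7 proves the single-level version that it does give.

Poissonization is a classical tool for empirical processes [2, 4], including randomly weighted ones [12]. The factor two for monotone events is familiar from balls-and-bins problems [7, Section 5.4], and the fact about the Poisson median on which it rests is old [11]. None of these devices is new here. Our contribution is to show that they yield the calibration event of [1] with its stated constants, and to shorten the passage from that event to the theorems.

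## 3 RLCP with a Fixed Score

### 3.1 Setting and notation

**Data and localization.** Let $(X_i,Y_i)$, $i\le n$, be i.i.d. copies of $(X,Y)\in\mathcal X\times\mathcal Y$, with $\mathcal X\subseteq\mathbb R^d$ and $\mathcal Y=[-M,M]$. Balls $B(x,r)$ are closed, and $|A|$ is the Lebesgue measure of $A$. Throughout, fix $\alpha,\delta\in(0,1)$, a centre $\tilde x\in\mathcal X$ and a bandwidth $h\in(0,1]$. Put $p:=1-\alpha$ and $\ell:=\log(4/\delta)>1$.

**P1.** The law $P_X$ has a density that is at least $p_{\min}>0$ on $\mathcal X$. For some $c_{\rm reg},r_0>0$, one has $|\mathcal X\cap B(x,r)|\ge c_{\rm reg}|B(x,r)|$ whenever $x\in\mathcal X$ and $0<r\le r_0$.

**K1.** The kernel $\mathcal K$ is a bounded symmetric probability density vanishing outside $B(0,1)$. It satisfies $\mathcal K\ge\kappa>0$ on $B(0,\eta)$ for some $\eta\in(0,r_0]$.

We scale the weights so that they lie in $[0,1]$, and set

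$$
w(u):=\frac{\mathcal K((u-\tilde x)/h)}{\|\mathcal K\|_\infty},\qquad N:=n\,\mathbb E\,w(X),\qquad \Lambda(\mathrm du):=\frac{w(u)}{\mathbb E\,w(X)}P_X(\mathrm du).
$$

Let $c_0:=\kappa c_{\rm reg}\eta^d|B(0,1)|$. Integrating $w$ over $\mathcal X\cap B(\tilde x,\eta h)$ and using P1 and K1 gives

$$
N\ge N_0:=c_0\,np_{\min}h^d/\|\mathcal K\|_\infty>0. \tag{1}
$$

**Scores and prediction sets.** For a distribution function $F$, write $Q(a;F):=\inf\{t:F(t)\ge a\}$ and $F(+\infty):=1$. Given a measurable score $S:\mathcal X\times\mathcal Y\to\mathbb R$, define

$$
\mathcal C^S(x,t):=\{y\in\mathcal Y:S(x,y)\le t\},\qquad F_x(t):=P_{Y|X=x}\big(\mathcal C^S(x,t)\big),\qquad G:=\int F_u\,\Lambda(\mathrm du).
$$

The oracle set is $\mathcal C^S(x,q(x))$, where $q(x):=Q(p;F_x)$. With $w_i:=w(X_i)$ and $S_i:=S(X_i,Y_i)$, put

$$
W_n(t):=\sum_{i\le n}w_i\mathbf 1\{S_i\le t\},\qquad D(t):=W_n(t)-\mathbb EW_n(t)=W_n(t)-NG(t),\qquad t\le+\infty .
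$$

RLCP assigns weight $w_i$ to $S_i$ and weight $w(x)$ to $+\infty$, normalizes, and takes the $p$-quantile. Its threshold and prediction set are therefore

$$
\hat q(x):=\inf\big\{t\in\mathbb R:\ W_n(t)\ge p\,[W_n(\infty)+w(x)]\big\},\qquad \widehat{\mathcal C}(x):=\mathcal C^S(x,\hat q(x)). \tag{2}
$$

Here $\hat q(x):=+\infty$ if the set is empty or if $W_n(\infty)+w(x)=0$.

**A1($S$).** The laws $F_x$, $x\in\mathcal X$, have jointly measurable densities bounded by $\sigma_{\rm up}$.

**A2($S$).** For some $\beta\in(0,1]$ and $L_S>0$, $\|F_u-F_{u'}\|_\infty\le L_S\|u-u'\|^\beta$ for all $u,u'\in\mathcal X$.

**A3($S$).** For each $x\in\mathcal X$, the function $t\mapsto|\mathcal C^S(x,t)|$ has Lipschitz constant $L_{\rm len}(x)$ on $\mathbb R$.

Under A1, $G$ has a density $g$ by Tonelli's theorem. Given $0<\alpha^-<\alpha<\alpha^+<1$, let

$$
m_{\boldsymbol\alpha}:=(\alpha-\alpha^-)\wedge(\alpha^+-\alpha),\qquad I:=[Q(1-\alpha^+;G),\,Q(1-\alpha^-;G)],\qquad \underline g:=\operatorname*{ess\,inf}_I g .
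$$

A bound with $\underline g=0$ in the denominator is read as $+\infty$.

**The calibration event.** Set $r_1:=\sqrt{2N\ell}+\tfrac23\ell$ and $r_2:=8\sqrt N+\sqrt{2N\ell}+\tfrac43\ell$, and define

$$
\Omega^{\rm cal}_\delta:=\{|D(\infty)|\le r_1\}\cap\Big\{\sup_{t\in\mathbb R}|D(t)|\le r_2\Big\},\qquad \gamma(\delta):=\frac{r_1+r_2+1}{N}.
$$

This is exactly the calibration event of [1], with both of its inequalities multiplied by $n/\|\mathcal K\|_\infty$. The sample-size threshold $n_1(h,\delta,\boldsymbol\alpha)$ of [1] is the least $n$ such that

$$
N_0\ge64\ell,\qquad \varepsilon(\delta)+4/N_0\le\alpha/2,\qquad \varepsilon(\delta)+8p/N_0\le m_{\boldsymbol\alpha}, \tag{3}
$$

where $\varepsilon(\delta):=16\sqrt{2/N_0}+8\sqrt{\ell/N_0}+8\ell/N_0$. These inequalities persist for larger $n$. By (1) and $\ell>1$, a term-by-term comparison gives

$$
\gamma(\delta)=\frac8{\sqrt N}+2\sqrt{\frac{2\ell}N}+\frac{2\ell+1}N\;<\;\varepsilon(\delta)\;\lesssim\;A^{\rm cal}_{n,h}(\delta). \tag{4}
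$$

The symbol $\lesssim$ hides a factor that depends only on $c_0$, $\|\mathcal K\|_\infty$, $L_S$ and $\sigma_{\rm up}$.

### 3.2 Main results

The following are the two theorems of [1, Section 3.2]. The second is stated there with a lower bound on $n$, which we do not need.

**Theorem 1 (Length).** *Assume P1, K1 and A1–A3 for $S$. Let $h\le1\wedge\frac12(m_{\boldsymbol\alpha}/L_S)^{1/\beta}$ and $n\ge n_1(h,\delta,\boldsymbol\alpha)$. Then $\mathbb P(\Omega^{\rm cal}_\delta)\ge1-\delta$, and on $\Omega^{\rm cal}_\delta$ every $x\in B(\tilde x,h)\cap\mathcal X$ satisfies*

$$
\Big||\widehat{\mathcal C}(x)|-|\mathcal C^S(x,q(x))|\Big|\le L_{\rm len}(x)\,\frac{\gamma(\delta)+L_S(2h)^\beta}{\underline g}\lesssim L_{\rm len}(x)\,\frac{A^{\rm cal}_{n,h}(\delta)+h^\beta}{\underline g}.
$$

**Theorem 2 (Conditional coverage).** *Assume P1, K1 and A1–A2 for $S$, and let $n\ge1$. Then $\mathbb P(\Omega^{\rm cal}_\delta)\ge1-\delta$, and on $\Omega^{\rm cal}_\delta$ every $x\in B(\tilde x,h)\cap\mathcal X$ satisfies*

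$$
\Big|P_{Y|X=x}\big(\widehat{\mathcal C}(x)\big)-(1-\alpha)\Big|\le\gamma(\delta)+L_S(2h)^\beta\lesssim A^{\rm cal}_{n,h}(\delta)+h^\beta .
$$

**Proof outline.** Proposition 5 bounds the probability of the event. On that event, Lemma 6 puts $G(\hat q(x))$ within $\gamma(\delta)$ of $p$. By A2, $G$ and $F_x$ differ by less than $L_S(2h)^\beta$. Evaluating this difference at $\hat q(x)$ gives Theorem 2. Evaluating it at $q(x)$ shows that $G$ takes nearly the same value at the two thresholds, and dividing by $\underline g$ gives Theorem 1. The details are in Appendix A.

## 4 RLCP with a Learned Score

### 4.1 Setting and notation

Now let $\widehat S$ be fitted on an independent training sample of size $m$, as an estimate of a deterministic score $S^\star$. The objects $G$, $\hat q$, $\widehat{\mathcal C}$ and $\Omega^{\rm cal}_\delta$ are formed with $S=\widehat S$, conditionally on the training sample. The objects $F_x^\star$, $G^\star$ and $\underline g^\star$ are formed with $S^\star$. As in [1], the error $\Delta(x):=\sup_y|\widehat S(x,y)-S^\star(x,y)|$ is assumed measurable.

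**A4.** There is $\tau^\star\in\mathbb R$ such that $F^\star_x(\tau^\star)=1-\alpha$ for $P_X$-almost every $x$.

**A5.** For each $\delta\in(0,1)$, the bound $\operatorname{ess\,sup}_{P_X}\Delta\le\epsilon_\infty(m,\delta)$ holds with probability at least $1-\delta$. The rate $\epsilon_\infty(m,\delta)$ is nonincreasing in $m$ and tends to zero.

Write $\epsilon_m:=\epsilon_\infty(m,\delta/2)$. The thresholds of [1] are as follows. Define $n_1^\star$ like $n_1$, with $m_{\boldsymbol\alpha}/2$ in place of $m_{\boldsymbol\alpha}$ in (3). Let $m^\Delta$ be the least $m$ for which $\sigma_{\rm up}\epsilon_m<(\alpha\wedge m_{\boldsymbol\alpha})/2$. The event of [1] and our error term are

$$
\Omega^{\rm adapt}:=\Omega^{\rm cal}_{\delta/2}\cap\{\operatorname{ess\,sup}\Delta\le\epsilon_m\},\qquad 
\Gamma:=\frac{\gamma(\delta/2)+\sigma_{\rm up}\epsilon_m}{\underline g^\star}\lesssim\frac{A^{\rm cal}_{n,h}(\delta/2)+\epsilon_m}{\underline g^\star}.
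$$

### 4.2 Main results

The following are the two theorems of [1, Section 4.2]. They are proved in Appendix B.

**Theorem 3 (Length).** *Assume P1, K1, A1($S^\star$), A3($S^\star$), A4 and A5. Let $n\ge n_1^\star(h,\delta/2,\boldsymbol\alpha)$ and $m\ge m^\Delta$. Then $\mathbb P(\Omega^{\rm adapt})\ge1-\delta$, and on $\Omega^{\rm adapt}$ every $x\in B(\tilde x,h)\cap\mathcal X$ satisfies*

$$
\Big||\widehat{\mathcal C}(x)|-|\mathcal C^{S^\star}(x,\tau^\star)|\Big|\le L_{\rm len}(x)\,\{\Gamma+\Delta(x)\}.
$$

**Theorem 4 (Conditional coverage).** *Assume the hypotheses of Theorem 3 other than A3($S^\star$). Then $\mathbb P(\Omega^{\rm adapt})\ge1-\delta$, and on $\Omega^{\rm adapt}$, $P_X$-almost every $x\in B(\tilde x,h)\cap\mathcal X$ satisfies*

$$
\Big|P_{Y|X=x}\big(\widehat{\mathcal C}(x)\big)-(1-\alpha)\Big|\le\sigma_{\rm up}\{\Gamma+\Delta(x)\}.
$$

## Appendix A. Proofs for RLCP with a Fixed Score

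The first two statements hold for every measurable score. We use Doob's maximal inequality [3]: a nonnegative submartingale $Z_1,\dots,Z_J$ satisfies $\mathbb P(\max_jZ_j\ge a)\le\mathbb EZ_J/a$ for all $a>0$.

**Proposition 5 (Calibration event).** *We have $\mathbb P(\sup_{t\in\mathbb R}|D(t)|>r_1)\le\delta$. Consequently $\mathbb P(\Omega^{\rm cal}_\delta)\ge1-\delta$.*

*Proof.* The second claim follows from the first, because $r_1\le r_2$ and $D(\infty)=\lim_{t\to\infty}D(t)$. As $D$ is right-continuous, its supremum may be taken over the rationals. By monotone convergence, it is enough to prove the bound for the maximum over a finite set $t_1<\dots<t_J$. Put $t_0:=-\infty$.

Extend the sample to an infinite i.i.d. sequence, let $\nu\sim\mathrm{Poisson}(n)$ be independent of it, and set $R_j:=W_\nu(t_j)-NG(t_j)$.

*Step 1: $n$ is a median of $\nu$.* For $0\le k<n$,

$$
\frac{\mathbb P(\nu=n+k)}{\mathbb P(\nu=n-1-k)}=\prod_{j=1}^k\frac{n^2}{n^2-j^2}\ge1,
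$$

so $\mathbb P(\nu\ge n)\ge\frac12$. Next, integration by parts gives $\mathbb P(\nu\le n)=\int_n^\infty\phi$, where $\phi(s)=s^ne^{-s}/n!$ is a probability density on $(0,\infty)$. For $0\le u<1$ we have $\phi(n+nu)/\phi(n-nu)=\big(\frac{1+u}{1-u}e^{-2u}\big)^n\ge1$. Hence $\mathbb P(\nu\le n)\ge\frac12$.

*Step 2: monotonicity.* The weights are nonnegative. Thus $R_j\ge D(t_j)$ for all $j$ when $\nu\ge n$, and $R_j\le D(t_j)$ for all $j$ when $\nu\le n$. Since $\nu$ is independent of $D$, Step 1 gives, for either sign,

$$
\mathbb P\big(\max_j\pm D(t_j)>r_1\big)\le2\,\mathbb P\big(\max_j\pm R_j>r_1\big). \tag{5}
$$

*Step 3: the random walk.* For bounded measurable $f$, conditioning on $\nu$ yields

$$
\mathbb E\exp\Big\{\sum_{i\le\nu}w_if(S_i)\Big\}=\exp\big\{n\,\mathbb E[e^{w_1f(S_1)}-1]\big\}.
$$

For $f=\sum_j\lambda_j\mathbf 1_{(t_{j-1},t_j]}$ the right-hand side factorizes over $j$. So the centred sequence $(R_j)$ has independent increments, and $(e^{\pm\lambda R_j})_j$ is a submartingale. For $f=\pm\lambda\mathbf 1_{(-\infty,t_J]}$ with $0<\lambda<3$, the same formula, together with $w_1^k\le w_1$ and $k!\ge2\cdot3^{k-2}$, gives

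$$
\log\mathbb Ee^{\pm\lambda R_J}=n\sum_{k\ge2}\frac{(\pm\lambda)^k}{k!}\,\mathbb E\big[w_1^k\mathbf 1\{S_1\le t_J\}\big]\le\frac{N\lambda^2}{2(1-\lambda/3)} .
$$

Doob's inequality with $\lambda=r_1/(N+r_1/3)$ now gives

$$
\mathbb P\big(\max_j\pm R_j>r_1\big)\le e^{-\lambda r_1}\,\mathbb Ee^{\pm\lambda R_J}\le\exp\Big\{-\frac{r_1^2}{2(N+r_1/3)}\Big\}\le e^{-\ell}=\frac\delta4,
$$

where the last inequality is equivalent to $r_1(r_1-\frac23\ell)\ge2N\ell$, which holds by the definition of $r_1$. Insert this in (5) and add the bounds for the two signs. ∎

**Lemma 6 (Level of the threshold).** *Let $H$ be a continuous distribution function. On $\Omega^{\rm cal}_\delta$, every $x\in\mathcal X$ satisfies*

$$
|H(\hat q(x))-p|\le\gamma(\delta)+\|H-G\|_\infty .
$$

*Proof.* Call the right-hand side $a$. We may assume $a<1$. Then $r_1<N$, so $W_n(\infty)>0$ and $\hat q(x)>-\infty$. The function $W_n=NG+D$ is nondecreasing and right-continuous, so (2) says that, for real $t$,

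$$
\hat q(x)\le t\iff G(t)-p\ \ge\ \frac{pD(\infty)-D(t)+p\,w(x)}N .
$$

On $\Omega^{\rm cal}_\delta$ the fraction has absolute value at most $\gamma(\delta)$. Therefore $H(t)\le p+a$ for $t<\hat q(x)$, and $H(t)\ge p-a$ for $t\ge\hat q(x)$. The latter also holds at $t=+\infty$. Let $t\uparrow\hat q(x)$ in the first inequality and take $t=\hat q(x)$ in the second. ∎

Under A1 we may choose $H=G$. On $\Omega^{\rm cal}_\delta$ this gives

$$
|G(\hat q(x))-p|\le\gamma(\delta),\qquad x\in\mathcal X. \tag{6}
$$

The measure $\Lambda$ has a density and is carried by $B(\tilde x,h)$. So, for $x\in B(\tilde x,h)\cap\mathcal X$, we have $\|u-x\|<2h$ for $\Lambda$-almost every $u$, and A2 gives

$$
\|F_x-G\|_\infty\le L_S\int\|u-x\|^\beta\,\Lambda(\mathrm du)<L_S(2h)^\beta . \tag{7}
$$

Finally, if $|G(s)-p|<m_{\boldsymbol\alpha}$, then $1-\alpha^+<G(s)<1-\alpha^-$, so $s$ is finite and lies in $I$. Integrating $g$ between two such points shows that, under A1,

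$$
|G(s)-p|\vee|G(t)-p|<m_{\boldsymbol\alpha}\quad\Longrightarrow\quad|s-t|\le|G(s)-G(t)|/\underline g . \tag{8}
$$

### A.1 Proof of Theorem 1

The probability bound is Proposition 5. By (6), (4) and (3),

$$
|G(\hat q(x))-p|\le\gamma(\delta)<m_{\boldsymbol\alpha}.
$$

Continuity of $F_x$ gives $F_x(q(x))=p$. By (7) and the condition on $h$,

$$
|G(q(x))-p|<L_S(2h)^\beta\le m_{\boldsymbol\alpha}.
$$

Hence (8) yields $|\hat q(x)-q(x)|\le\{\gamma(\delta)+L_S(2h)^\beta\}/\underline g$. Apply A3 and then (4). ∎

### A.2 Proof of Theorem 2

The probability bound is Proposition 5. The coverage at $x$ equals $F_x(\hat q(x))$, including when $\hat q(x)=+\infty$. Add (6) and (7), and then use (4). ∎

**Remark 7 (A single level).** This remark is not used elsewhere. The two proofs above use the event only through (6). If an event depending on $\alpha$ is acceptable, the fixed-quantile method of [8] gives (6) from Markov's inequality, as follows.

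Let $T(t):=\sum_{i\le n}w_i(\mathbf 1\{S_i\le t\}-p)$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$
\mathbb Ee^{\pm\theta T(t)}\le\exp\{\pm N\theta(G(t)-p)+N\theta^2\},\qquad 0\le\theta\le1 .
$$

Take $\theta=\sqrt{\ell/N}$ and $a=2\theta+1/N\le\gamma(\delta)$, and choose $t_\pm$ with $G(t_\pm)=p\pm a$. If $p\pm a\notin(0,1)$, that side of (6) is trivial. Otherwise $\theta<1$, and Markov's inequality bounds each of $\mathbb P(T(t_-)\ge0)$ and $\mathbb P(T(t_+)\le1)$ by $e^{-N\theta^2}=\delta/4$. Outside these two events, (2) gives $t_-<\hat q(x)\le t_+$ for all $x$, which implies (6).

## Appendix B. Proofs for RLCP with a Learned Score

*Proof of Theorems 3 and 4.* Apply Proposition 5 at level $\delta/2$, conditionally on the training sample. With A5 and a union bound, this gives $\mathbb P(\Omega^{\rm adapt})\ge1-\delta$. We work on this event.

Let $u\in\mathcal X$ with $\Delta(u)<\infty$. For real $t$,

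$$
\mathcal C^{S^\star}(u,t-\Delta(u))\subseteq\mathcal C^{\widehat S}(u,t)\subseteq\mathcal C^{S^\star}(u,t+\Delta(u)).
$$

Suppose $\mu$ is a finite measure on $\mathcal Y$ for which $s\mapsto\mu(\mathcal C^{S^\star}(u,s))$ is $L$-Lipschitz. The inclusions then give

$$
\big|\mu(\mathcal C^{\widehat S}(u,t))-\mu(\mathcal C^{S^\star}(u,s))\big|\le L\,\{|t-s|+\Delta(u)\},\qquad s,t\in\mathbb R. \tag{9}
$$

This bound is trivial when $\Delta(u)=\infty$.

Take $\mu=P_{Y|X=u}$, $L=\sigma_{\rm up}$ and $s=t$ in (9), and integrate against $\Lambda\ll P_X$. We obtain $\|G-G^\star\|_\infty\le\sigma_{\rm up}\epsilon_m$. Lemma 6 with $H=G^\star$, followed by (4) and the conditions on $n$ and $m$, gives

$$
|G^\star(\hat q(x))-p|\le\gamma(\delta/2)+\sigma_{\rm up}\epsilon_m<m_{\boldsymbol\alpha},\qquad x\in\mathcal X .
$$

Integrating A4 against $\Lambda$ gives $G^\star(\tau^\star)=p$. By (8) applied to $G^\star$, the threshold $\hat q(x)$ is finite and $|\hat q(x)-\tau^\star|\le\Gamma$.

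Now use (9) with $u=x$, $t=\hat q(x)$ and $s=\tau^\star$. Lebesgue measure, with $L=L_{\rm len}(x)$, gives Theorem 3. The measure $P_{Y|X=x}$, with $L=\sigma_{\rm up}$, gives Theorem 4 at every $x$ for which $F_x^\star(\tau^\star)=1-\alpha$. By A4, this covers $P_X$-almost every $x$. ∎
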